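# Shallow Neural Networks versus Wavelet-based Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which compactly supported functions of $d\ge2$ variables can be approximated in $L_2$ at a given rate by *shallow neural networks* (NNs) with ReLU$^k$ activation and unrestricted weights. We compare these networks with a fixed *wavelet-based neural network* (WBNN) acting on the Radon transform. In Theorem 1 (Section 2) we prove a Bernstein inequality whose constant is independent of the positions and weights of the neurons. Theorem 2 (Section 3) is the matching Jackson inequality. Together they give Theorem 3: for $0<r<k+1$, the globally optimal networks with $N$ neurons converge at the rate $N^{-r}$ if, and only if, the *decreasing rearrangement* of the WBNN coefficients is $O(N^{-r-1/2})$. There is no logarithmic loss. In Theorem 4 (Section 4) we deduce the exact rates on Besov balls with integrability index below 2, which turn out to be slower than those of ordinary wavelets. Section 5 contains the proofs, and Section 6 lists the questions that remain.

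## 1 Introduction

The aim of this paper is to describe the functions that a trained shallow NN can learn at a prescribed rate, and to show that this rate can be reached without training.

Dechevsky and Tangrand [DT–2022] contrast two ways of learning a function. In conventional NNs, and in the wavelet networks of [ZB–1992], the inner parameters of the neurons are found by non-convex optimization. In a WBNN the neurons form a fixed multiresolution system, and those with the largest normalized coefficients are activated. Theorem 5 of [DT–2022] concerns the optimality of this *decreasing rearrangement activation* within a wavelet basis. It does not say whether a trained network could do better at its global optimum. We settle this question for ReLU networks and their higher-order versions.

Let $d\ge2$ and $k\ge0$ be integers, and let $\Omega\subset\mathbb R^d$ be bounded, open and nonempty. Put

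$$\Sigma_N=\Big\{P(x)+\sum_{i=1}^Nc_i(w_i\cdot x-t_i)_+^k\Big\},\qquad E_N(f)=\inf_{g\in\Sigma_N}\|f-g\|_{L_2(\Omega)}.\tag{1}$$

Here $c_i,t_i\in\mathbb R$ and $w_i\in\mathbb R^d$ are arbitrary. The polynomial $P$ has degree at most $k$, and on $\Omega$ it costs a bounded number of additional neurons. The case $k=1$ is ReLU, and $k=0$ is the Heaviside activation.

In one variable, $\Sigma_N$ consists of free-knot splines. Petrushev [P–1988] characterized their approximation classes through Besov spaces, and the same spaces govern wavelet compression [DJP–1992]. The lack of such a description for $d\ge2$ is one of the gaps discussed in the survey [DHP–2021].

Many *sufficient* conditions are known. They involve Fourier moments [B–1993], Sobolev norms [P–1998], [MSX–2024], or variation norms [SX–2024], and the latter can be expressed through the Radon transform [OWSS–2020], [PN–2021]. The idea of replacing training by the thresholding of wavelet coefficients in the Radon domain is due to Candès [C–1999]; see also Donoho [D–2000].

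Less is known about *necessary* conditions. The inverse estimates of [GKNV–2022] do not match the direct ones. The Bernstein inequalities and inverse theorems of [LMX–2026a], [LMX–2026b] depend on the geometry of the neurons or on control of their coefficients. A best approximant from $\Sigma_N$ comes with neither. To our knowledge, no matching pair of inequalities for (1) has been available in any dimension $d\ge2$.

We now define the WBNN. For $l=1,\dots,d$ write $x=(t,y)$, where $t=x_l$ and $y$ collects the other coordinates. In the *$l$-th chart*, the point $z=(a,b)\in\mathbb R^{d-1}\times\mathbb R$ labels the hyperplane $t=a\cdot y+b$. The dual variable is $\xi=(\zeta,\omega)$, and $\hat G(\xi)=\int Ge^{-iz\cdot\xi}dz$. The Radon transform and its adjoint are

$$R_lf(a,b)=\int f(a\cdot y+b,y)\,dy,\qquad R_l^*G(t,y)=\int G(a,t-a\cdot y)\,da=\frac1{2\pi}\int\hat G(\omega y,\omega)e^{i\omega t}d\omega .\tag{2}$$

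Fix a smooth partition of unity on the set of unoriented normal directions, with its $l$-th member vanishing near the directions orthogonal to $e_l$. In the $l$-th chart this member is a function $\eta_l(a)\in C_c^\infty(\mathbb R^{d-1})$.

Let $\{\psi_\lambda\}$ be the tensor-product Meyer basis of $L_2(\mathbb R^d)$, with levels $j_\lambda\ge0$ and positions $z_\lambda\in2^{-j_\lambda}\mathbb Z^d$. The scaling functions are included in level 0. Put $\gamma=(d-1)/2$ and

$$\beta_{l\lambda}(f)=2^{j_\lambda\gamma}\langle\eta_lR_lf,\psi_\lambda\rangle,\qquad \varrho_{l\lambda}=(2\pi)^{1-d}2^{-j_\lambda\gamma}R_l^*|D_b|^{d-1}\psi_\lambda,\qquad S\beta=\sum_{l,\lambda}\beta_{l\lambda}\varrho_{l\lambda}.\tag{3}$$

The *ridgelets* $\varrho_{l\lambda}$ are the neurons of our WBNN. For $f\in L_2$ supported in a fixed ball we have (see Section 5)

$$\|\beta(f)\|_{\ell_2}\lesssim\|f\|_{L_2},\qquad \|S\beta\|_{L_2(\Omega)}\lesssim\|\beta\|_{\ell_2},\qquad S\beta(f)=f\ \text{ on }\Omega.\tag{4}$$

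Throughout, $r>0$ and $\tau\in(0,2)$ are related by $1/\tau=r+1/2$. The wavelet description of Besov spaces [FJW–1991] gives

$$\|\beta(f)\|_{\ell_\tau}\asymp\sum_{l=1}^d\|\eta_lR_lf\|_{B^{dr+\gamma}_{\tau\tau}(\mathbb R^d)}.\tag{5}$$

Implicit constants may depend on $d,k,\Omega$, the exponents and the fixed cutoff functions. They never depend on $N$ or on the network.

## 2 A new result about shallow NNs

Our main result says that a network with $N$ neurons has, in effect, only $O(N)$ significant coefficients (3).

**Theorem 1.** *Let $\chi\in C_c^\infty(\Omega)$ and $r>0$. For all $N\ge1$ and all $g\in\Sigma_N$,*

$$\|\beta(\chi g)\|_{\ell_\tau}\lesssim N^r\,\|g\|_{L_2(\Omega)}.\tag{6}$$

Let us explain the difficulty. A network is a measure with $N$ atoms on the manifold of hyperplanes. As in limited-data tomography [Q–1993], its norm in $L_2(\Omega)$ controls the frequencies of this measure only in a certain cone. Outside the cone the measure may be very large, because its neurons can almost cancel on $\Omega$.

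We overcome this by multiplying a test function by a rapidly oscillating function which equals 1 at the atoms. This does not change the value of the measure on the test function, but it moves almost all of the spectrum into the cone. The cost is a power of the *local* number of atoms, and these local costs can be summed without loss.

## 3 Decreasing rearrangement activation versus optimal training

**Theorem 2.** *Let $0<r<k+1$. For all $\beta\in\ell_\tau$ and $N\ge1$,*

$$E_N(S\beta)\lesssim N^{-r}\|\beta\|_{\ell_\tau}.\tag{7}$$

Let $\beta_1^*(f)\ge\beta_2^*(f)\ge\dots$ be the decreasing rearrangement of the numbers $|\beta_{l\lambda}(f)|$. Let $T_Nf$ be the part of $S\beta(f)$ formed by the $N$ largest coefficients. By (4),

$$\|f-T_Nf\|_{L_2(\Omega)}\lesssim\sigma_N(f):=\Big(\sum_{i>N}\beta_i^*(f)^2\Big)^{1/2}.\tag{8}$$

As in [DT–2022], our default assumption is that the target function has compact support.

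**Theorem 3.** *Let $K\subset\Omega$ be compact, $0<r<k+1$ and $0<q\le\infty$. For all $f\in L_2$ supported in $K$,*

$$\|f\|_{L_2}+\big\|\big(N^{r-1/q}E_N(f)\big)_{N\ge1}\big\|_{\ell_q}\asymp\big\|\big(N^{r+1/2-1/q}\beta_N^*(f)\big)_{N\ge1}\big\|_{\ell_q}.\tag{9}$$

*The inequality $\gtrsim$ holds for every $r>0$. In particular, for $0<r<k+1$:*

(i) *$E_N(f)=O(N^{-r})$ if, and only if, $\beta_N^*(f)=O(N^{-r-1/2})$;*

(ii) *$\sum_N(N^rE_N(f))^\tau/N<\infty$ if, and only if, $\eta_lR_lf\in B^{dr+(d-1)/2}_{\tau\tau}(\mathbb R^d)$ for $l=1,\dots,d$.*

**Corollary 1.**

(i) *Let $f$ have compact support in $\Omega$. If $E_N(f)=O(N^{-r})$ for some $k$ and some $r>0$, then $\|f-T_Nf\|_{L_2(\Omega)}=O(N^{-r})$.*

(ii) *The class described by (9) is the same for all $k>r-1$ and all $\Omega\supset K$.*

(iii) *Let $f\in L_2(\Omega)$ be arbitrary and $0<r<k+1$. Then $f$ is approximable at the rate $N^{-r}$ on every open $\Omega'\Subset\Omega$ if, and only if, $\beta^*_N(\chi f)=O(N^{-r-1/2})$ for every $\chi\in C_c^\infty(\Omega)$.*

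Thus, for each individual target, sorting the coefficients of one fixed WBNN attains every power rate that globally optimal training attains. The sorting requires no knowledge of $r$ or $k$.

The equivalence (9) fails for $r>k+1$. Indeed, let $0\ne f\in C_c^\infty(\Omega)$. The right-hand side of (9) is finite for all $r$. On the other hand, $\partial_1^{k+1}f$ is bounded away from zero on some cube, and on each line a network is a spline with at most $N$ knots. Hence $E_N(f)\gtrsim N^{-k-1}$.

## 4 Representative model examples

The standard model of spatial inhomogeneity is the unit ball $U^s_{pq}$ of $B^s_{pq}(\mathbb R^d)$ with $p<2$. Put $\delta=1/p-1/2$. For $s>d\delta$, ordinary wavelets approximate this ball in $L_2(\Omega)$ at the rate $N^{-s/d}$ [DJP–1992]. The optimal rates for shallow NNs in [P–1998], [MSX–2024] do not cover this case.

**Theorem 4.** *Let $0<p<2$, $0<q\le\infty$, $s>d\delta$, and*

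$$\alpha=\min\Big\{\frac{s-(d-1)\delta}{d},\ \frac{s-d\delta}{d-1}\Big\}.\tag{10}$$

*Then $\sup_{f\in U^s_{pq}}E_N(f)\gtrsim N^{-\alpha}$ for every $k$. If $\alpha<k+1$ and $s\ne(2d-1)\delta$, then*

$$\sup_{f\in U^s_{pq}}E_N(f)\asymp N^{-\alpha}.$$

We always have $\alpha<s/d$. On these classes, therefore, the original WBNNs of [DT–2022] outperform optimally trained networks (1) by a power of $N$. For $B^2_{11}(\mathbb R^2)$ the two rates are $N^{-1}$ and $N^{-3/4}$.

The two exponents in (10) come from the following functions, which are analysed in the proof.

*Example 1 (a spike).* One oscillating bump of width $h$ needs at least $ch^{1-d}$ neurons before the relative error falls below a fixed constant. This is the worst case when $s<(2d-1)\delta$.

*Example 2 (a needle).* A row of about $1/h$ such bumps needs at least $ch^{-d}$ neurons, although it occupies a volume of order only $h^{d-1}$. This is the worst case when $s>(2d-1)\delta$.

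## 5 Proofs

We omit the chart index $l$ when it is fixed, and write $\langle z\rangle=1+|z|$. Let $\rho$ be such that $\Omega$ and the supports of the target functions lie in $\{|x|\le\rho\}$, and put $\mathcal C=\{|\zeta|\le\rho|\omega|\}$.

**Proof of (4).** By (2) and Plancherel's theorem,

$$\|R^*G\|_{L_2(\Omega)}^2\le\frac1{2\pi}\int_{\mathcal C}|\hat G(\xi)|^2|\omega|^{1-d}d\xi.\tag{11}$$

For $G=|D_b|^{d-1}F$ the right-hand side is $\lesssim\|F\|^2_{H^\gamma}$. This gives the bound for $S$.

Let $\tilde f(\omega,y)$ be the Fourier transform of $f$ in $t$. Then

$$Rf(z)=\frac1{2\pi}\int_{\mathcal C}|\omega|^{1-d}\tilde f(\omega,\zeta/\omega)e^{iz\cdot\xi}d\xi.$$

The part $|\omega|\le1$ has all its derivatives bounded by multiples of $\|f\|_{L_2}$. Applying Plancherel's theorem to the other part, we obtain

$$\|\theta Rf\|_{H^{\gamma+s}}\lesssim\|f\|_{H^s},\qquad \theta\in C_c^\infty(\mathbb R^d),\ s\ge0.\tag{12}$$

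Since $\eta_lR_lf$ has support in a fixed compact set, this gives the bound for $\beta(f)$.

Finally, the Fourier transform of $Rf$ in $b$ is $\hat f(\omega,-\omega a)$. Inserting the partition of unity into the Fourier inversion formula gives $f=(2\pi)^{1-d}\sum_lR_l^*|D_b|^{d-1}(\eta_lR_lf)=S\beta(f)$. ∎

The proof of Theorem 1 needs four lemmas. By a partition of unity we may assume there that $\Omega$ is a ball. By continuity and Fatou's lemma we may assume that no $w_i$ has a zero coordinate. We normalize $\|g\|_{L_2(\Omega)}\le1$. In each chart we can then write

$$g=P_0+\mathcal N\mu,\qquad \mathcal N\mu(t,y)=\int(t-\pi_y(z))_+^k\,d\mu(z),\qquad \pi_y(z)=a\cdot y+b.$$

Here $P_0$ is a polynomial of degree at most $k$, and $\mu=\mu_l=\sum c_i\delta_{z_i}$ has at most $N$ atoms. Let $\mathcal O$ be the open set of labels of hyperplanes meeting $\Omega$.

**Lemma 1.** *Let $K\subset\mathcal O$ be compact and $A_0=4k+2d+1$. Then $|\mu(\varphi)|\lesssim N^{A_0}\|\varphi\|_{C^{k+1}}$ for all $\varphi$ supported in $K$.*

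*Proof.* We may assume that there are exactly $N$ distinct points $z_i$. After a partition of unity, there are a ball $Y\subset\mathbb R^{d-1}$ and $\delta_0\in(0,1)$ such that $(t,y)\in\Omega$ whenever $y\in2Y$ and $|t-\pi_y(z)|\le\delta_0$ for some $z\in K$.

For $z\ne0$, the set of $y\in Y$ with $|\pi_y(z)|<\varepsilon|z|$ has measure $O(\varepsilon)$. Hence, for $\varepsilon=cN^{-2}$ with $c$ small, there is $y_0\in Y$ such that

$$|\pi_{y_0}(z_i-z_j)|\ge\varepsilon|z_i-z_j|\quad\text{for all }i,j.$$

Number the points so that $\pi_{y_0}(z_i)$ increases. Over the ball $Y_0=B(y_0,\varepsilon/2)$ the hyperplanes keep this order, and each gap keeps at least half its size. Put $h_0=h_N=\delta_0$ and $h_i=\min\{\delta_0,\frac12\pi_{y_0}(z_{i+1}-z_i)\}$ for $0<i<N$. Let $P_i$ be the polynomial which equals $g$ between the $i$-th and the $(i+1)$-st hyperplane over $Y_0$, with the obvious meaning for $i=0,N$.

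To a polynomial $P(t,y)$ of degree at most $k$ we attach a linear functional $L_P$ on the polynomials of degree at most $k$ in $z$, by the rule

$$L_P[(t-\pi_y(z))^k]=P(t,y).$$

To see that this defines $L_P$, fix $z^*$, put $u=t-\pi_y(z^*)$, and expand:

$$(t-\pi_y(z))^k=\sum_{|\alpha|\le k}C_\alpha u^{k-|\alpha|}y^{\alpha'}(z-z^*)^\alpha,\qquad \alpha=(\alpha',\alpha_d),\quad C_\alpha\ne0.$$

Each monomial of degree at most $k$ in $(u,y)$ occurs exactly once. So $C_\alpha L_P[(z-z^*)^\alpha]$ is the coefficient of $u^{k-|\alpha|}y^{\alpha'}$ in $P$.

Let $q_i$ be the Taylor polynomial of $\varphi$ at $z_i$ of degree $k$, and let $q_0=q_{N+1}=0$. Since $L_{P_i}-L_{P_{i-1}}=c_i\delta_{z_i}$, summation by parts gives

$$\mu(\varphi)=\sum_{i=0}^NL_{P_i}[q_i-q_{i+1}].$$

The $i$-th term vanishes unless one of $z_i,z_{i+1}$ lies in $K$. Call that point $z^*$. Then $P_i=g$ on a slab $\{y\in Y_0,\ 0<\pm u<h_i\}\subset\Omega$. By equivalence of norms on polynomials,

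$$|L_{P_i}[(z-z^*)^\alpha]|\lesssim\varepsilon^{-k-d+1}h_i^{|\alpha|-k-1}\|g\|_{L_1(\Omega)}.$$

By Taylor's theorem, the coefficient of $(z-z^*)^\alpha$ in $q_i-q_{i+1}$ is

$$\lesssim\|\varphi\|_{C^{k+1}}\min\{1,|z_i-z_{i+1}|\}^{k+1-|\alpha|}\lesssim\|\varphi\|_{C^{k+1}}(h_i/\varepsilon)^{k+1-|\alpha|},$$

where the minimum is read as 1 for $i=0,N$. The powers of $h_i$ cancel, and the sum is $\lesssim N\varepsilon^{-2k-d}\|\varphi\|_{C^{k+1}}$. ∎

Call a function *negligible* if it has support in a fixed compact set and, for every $M$, its $C^M$ norm is at most $C_MN^{A_0}$. Put $\kappa=k+(d+1)/2$.

**Lemma 2.**

(i) *Let $\theta_0,\theta_1\in C_c^\infty(\mathcal O)$, with $\theta_1=1$ near $\operatorname{supp}\theta_0$. There is a pseudodifferential operator $\mathcal P$ with symbol in $S^{-k-d}_{1,0}$, independent of $g$, such that $\theta_0R(\chi g)-\mathcal P(\theta_1\mu)$ is negligible.*

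(ii) *For every $z_0\in\mathcal O$ there are $\theta\in C_c^\infty(\mathcal O)$, equal to 1 near $z_0$, and a nonempty open cone $\Gamma=-\Gamma$, both independent of $g$, such that $\nu=\theta\mu$ satisfies*

$$\int_{\Gamma\cap\{|\xi|\ge N^{1/d}\}}|\hat\nu(\xi)|^2|\xi|^{-2\kappa}d\xi\lesssim1.\tag{13}$$

*Proof.* (i) Let $B\subset\Omega$ be a closed ball containing $\operatorname{supp}\chi$. Choose smooth functions $\vartheta_1,\dots,\vartheta_d$ on the manifold of hyperplanes which sum to 1 on the hyperplanes meeting $B$, with $\vartheta_n$ compactly supported in the set $\mathcal O$ of the $n$-th chart. The representations of a neuron in two charts differ by a polynomial. Hence, on $B$,

$$g=\mathcal N(\theta_1\mu)+\sum_{n=1}^d\mathcal N_n\big((1-\theta_1)\vartheta_n\mu_n\big)+P,\qquad\deg P\le k.$$

Testing against fixed smooth functions supported in $B$ and using Lemma 1, we see that the coefficients of $P$ are $O(N^{A_0})$.

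Consider the value at $z$ of the Radon transform of $\chi$ times the neuron with label $z'$. It is smooth in $(z,z')$ as long as the two hyperplanes differ. Indeed, on the hyperplane $z$ the argument of the neuron is a nonzero affine function of $y$. Locally in $(z,z')$, this function either can be taken as a coordinate or has no zeros in $|y|\le\rho$. By Lemma 1, the last two terms above therefore make negligible contributions to $\theta_0R(\chi g)$.

In the first term we may replace $u_+^k$ by its product $\varkappa(u)$ with a smooth cutoff equal to 1 on a large interval. Then $\hat\varkappa$ is a symbol with leading term $k!(i\omega)^{-k-1}$, and (2) gives

$$R\big(\chi\mathcal N(\theta_1\mu)\big)(z)=\frac1{2\pi}\int\chi\Big(\frac{z\cdot\xi}{\omega},\frac\zeta\omega\Big)\hat\varkappa(\omega)|\omega|^{1-d}\,\widehat{\theta_1\mu}(\xi)\,e^{iz\cdot\xi}d\xi.\tag{14}$$

The integrand is supported in $\mathcal C$, where $|\omega|\asymp|\xi|$. Multiply by $\theta_0(z)$ and cut off smoothly near $\xi=0$. The low-frequency part is negligible by Lemma 1, and the rest defines $\mathcal P$.

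(ii) Take a point $(t_0,y_0)\in\Omega$ on the hyperplane $z_0$. Apply (i) with $\theta_0=1$ near $z_0$, and with $\chi$ replaced by a cutoff $\chi_1$ which does not vanish at $(t_0,y_0)$. By (14), $\mathcal P$ is elliptic in a conic neighbourhood of $(z_0,\pm(y_0,1))$.

Choose $\theta$ with small support. Choose a multiplier $m_\Gamma$ of order 0, supported in a narrow double cone about $(y_0,1)$ and equal to 1 for $|\xi|\ge1$ on a smaller double cone $\Gamma$. The microlocal parametrix construction [H–1985, Section 18.1] gives

$$m_\Gamma(D)\,\theta=\mathcal Q\mathcal P+\mathcal S,$$

where $\mathcal Q$ has order $k+d$ and $\mathcal S$ has order $-\infty$. Apply this identity to $\theta_1\mu$. By (i) and Lemma 1, $m_\Gamma(D)\nu$ differs from $\mathcal Q(\theta_0R(\chi_1g))$ by a function of norm $O(N^{A_0})$ in every $H^M$. For large $M$, this function contributes $O(1)$ to (13). By (12), $\mathcal Q(\theta_0R(\chi_1g))$ is bounded in $H^{\gamma-k-d}=H^{-\kappa}$. ∎

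The next two lemmas concern any measure $\nu$ carried by a set $X$ of at most $N$ points in a fixed ball. Put

$$m_0=k+d+2,\qquad m=8m_0+1,\qquad A=10m.$$

An *index* is a pair $v=(j_v,z_v)$ with $j_v\ge0$ and $z_v\in2^{-j_v}\mathbb Z^d$. For $j=j_v$, let $Q_v=z_v+(-2^{-j},2^{-j})^d$ and

$$e(v)=2^{-j(k+1/2)}\sup\big\{|\nu(\varphi)|:\ \varphi\in C_c^\infty(Q_v),\ |\partial^\alpha\varphi|\le2^{j|\alpha|}\text{ for }|\alpha|\le m\big\}.$$

If $|\partial^\alpha\Phi(z)|\le2^{j|\alpha|}w(z)$ for $|\alpha|\le m$, a partition of unity gives

$$2^{-j(k+1/2)}|\nu(\Phi)|\lesssim\sum_{j_v=j}e(v)\sup_{Q_v}w.\tag{15}$$

Choose nested sets $X_0\subset X_1\subset\dots$, where $X_j$ is a maximal $2^{-j}$-separated subset of $X$. For $p\in X$, let $j(p)$ be the first $j$ with $p\in X_j$. We measure the local number of atoms by

$$W(v)=1+2^{-j}N^{1/d}+\sum_{p\in X,\ j(p)\ge j}2^{-(j(p)-j)/A}\langle2^j(p-z_v)\rangle^{-d-1},\qquad j=j_v.$$

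This weight has three properties.

(a) If $j_u=j_v+s$ with $s\ge0$, then $W(u)\le2^{s/A}\langle2^{j_v}(z_u-z_v)\rangle^{d+1}W(v)$. This holds term by term.

(b) For $s\ge0$, the set $X\cap Q_v$ can be covered by $O(2^{s/A}W(v))$ balls of radius $2^{-j_v-s}$. Indeed, take as centres the nearby points of $X_{j_v+s}$. Only $O(1)$ of them belong to $X_{j_v}$, and each of the others contributes $\gtrsim2^{-s/A}$ to $W(v)$.

(c) If $\mathcal V$ consists of $O(N)$ indices with positions in a fixed ball, then $\sum_{v\in\mathcal V}W(v)\lesssim N$. Indeed, each $p$ contributes $O(1)$ to the sum over all indices. The term $2^{-j}N^{1/d}$ exceeds 1 only if $2^j<N^{1/d}$, and these levels contribute $\lesssim\sum_j2^{j(d-1)}N^{1/d}\lesssim N$.

**Lemma 3.** *If (13) holds, then $\tilde e(v):=e(v)W(v)^{-A}$ satisfies $\|\tilde e\|_{\ell_2}\lesssim1$.*

*Proof.* At most $2^dN$ of the numbers $e(v)$ on any level are nonzero, and $\nu$ is finite. Hence $\tilde e\in\ell_2$.

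Fix $v$, and a test function $\varphi$ attaining at least half of the supremum in $e(v)$. Use the variable $2^{j_v}(z-z_v)$, which we again call $z$. Let $T=K_0W(v)$, where $K_0$ is a large constant. The implicit constants below do not depend on $K_0$. Fix a unit vector $\xi_0\in\Gamma$.

*Step 1: an oscillating function equal to 1 at the atoms.* By (b), the numbers $p\cdot\xi_0$, $p\in X\cap Q_v$, lie in at most $T^2$ intervals of length $2T^{-9}$. Divide $\mathbb R$ into intervals $I$ of length $T^{-6}$. Each $I$ contains an open interval $J$ of length $T^{-8}/4$ free of these numbers.

Choose $w_I\in C_c^\infty(J)$ with the same moments of orders $0,\dots,m-1$ as $\mathbf 1_I$. When $J$ is rescaled to unit length, these moments are $O(T^{2m})$. Combining $m$ fixed bump functions dual to the monomials, we may thus arrange that $|w_I^{(i)}|\lesssim T^{2m+8i}$.

Put $H=1-\sum_Iw_I$. Then $H(p\cdot\xi_0)=1$ on $X\cap Q_v$, and $|H^{(i)}|\lesssim T^{2m+8i}$. The $m$-fold primitive of $\mathbf 1_I-w_I$ is supported in $\bar I$. Hence $H$ is the $m$-th derivative of a function of size $O(T^{-4m})$.

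*Step 2: separation of frequencies.* Let $H_0$ be a smooth low-pass truncation of $H$ at frequency $T^3$, so that $H-H_0$ has spectrum outside $(-T^3,T^3)$. Let $\varphi_0$ be a smooth low-pass truncation of $\varphi$ with spectrum in $|\xi|\le cT^3$, where $c=c(\Gamma)$ is small. For every $M$ and $|\alpha|\le m$,

$$|H_0^{(i)}|\lesssim T^{-m+3i},\qquad|\partial^\alpha\varphi_0|\lesssim\langle z\rangle^{-M},\qquad|\partial^\alpha(\varphi-\varphi_0)|\lesssim T^{-3(m-|\alpha|)}\langle z\rangle^{-M}.$$

Evaluate $H$ and $H_0$ at $z\cdot\xi_0$. Then $\nu(\varphi)=\nu(\varphi H)=\nu(\Phi)+\nu(\Psi)$, where

$$\Phi=\varphi_0(H-H_0),\qquad\Psi=(\varphi-\varphi_0)H+\varphi_0H_0.$$

By the Leibniz rule,

$$|\partial^\alpha\Phi|\lesssim T^A\langle z\rangle^{-M}\quad(|\alpha|\le m),\qquad|\partial^\alpha\Psi|\lesssim T^{-m+8|\alpha|}\langle z\rangle^{-M}\le T^{-1}\langle z\rangle^{-M}\quad(|\alpha|\le m_0).\tag{16}$$

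*Step 3: the main term.* The spectrum of $\Phi$ lies in $\Gamma\cap\{|\xi|\ge T^3/2\}$. In the original variables it therefore lies in the domain of integration of (13), because $2^{j_v}W(v)\ge N^{1/d}$. Let $\hat U$ equal $|\xi|^{-\kappa}\hat\nu$ on that domain and zero elsewhere, so that $\|U\|_{L_2}\lesssim1$.

Put $\Phi_v=T^{-A}|D|^\kappa\Phi$. This function has mean zero. Since $m>\kappa+1$, (16) and a dyadic frequency decomposition give $|\Phi_v|+|\nabla\Phi_v|\lesssim\langle z\rangle^{-d-1}$. Since $\kappa-k-1/2=d/2$, in the original variables we have

$$B(v):=W(v)^{-A}2^{-j_v(k+1/2)}|\nu(\Phi)|=K_0^A\Big|\int U(z)\,2^{j_vd/2}\Phi_v\big(2^{j_v}(z-z_v)\big)dz\Big|.$$

Dyadic dilates and translates of mean-zero functions with these uniform bounds satisfy Bessel's inequality; this is the vaguelette lemma [MC–1997, Chapter 8]. Thus $\|B\|_{\ell_2}\lesssim K_0^A$.

*Step 4: the remainder.* Let $\Psi=\sum_{s\ge0}\Psi_s$ be a Littlewood–Paley decomposition. By (16), $|\partial^\alpha\Psi_s|\lesssim T^{-1}2^{s(|\alpha|-m_0)}\langle z\rangle^{-M}$ for every $\alpha$. Apply (15) to $\Psi_s$ on level $j_v+s$, with $M=(d+1)(A+1)$, and then use (a). Since $k+3/2-m_0=-d-1/2$, we get

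$$\tilde e(v)\lesssim B(v)+K_0^{-1}\sum_{s\ge0}2^{-s(d+1/2)}\sum_{j_u=j_v+s}\langle2^{j_v}(z_u-z_v)\rangle^{-d-1}\tilde e(u).$$

The matrix in the double sum has bounded row and column sums. Hence $\|\tilde e\|_{\ell_2}\le CK_0^A+CK_0^{-1}\|\tilde e\|_{\ell_2}$. It remains to take $K_0\ge2C$. ∎

**Lemma 4.** *There are a set $\mathcal V$ of $O(N)$ indices with positions in a fixed ball, and for each $u\in\mathcal V$ a set $C(u)$ containing $O(1)$ indices on each level, such that*

$$e(v)\lesssim\sum_{u\in\mathcal V:\ v\in C(u)}2^{-|j_v-j_u|/2}e(u)\quad\text{for all }v.\tag{17}$$

*Proof.* Call a level $i\ge0$ *critical* for $p\in X$ if $i=0$ or if $X$ meets the annulus $2^{-i}\le|z-p|<2^{1-i}$. Let $\mathcal V$ consist of those $u$ for which $j_u$ is critical for some $p$ with $|z_u-p|\le C_12^{-j_u}$. Here $C_1=C_1(d)$ is large.

Suppose that $i\ge1$ is critical for $p$. Approximate $p$, and a point of $X$ in the annulus, by points of $X_{i+2}$. The two approximants are distinct and less than $2^{2-i}$ apart. So one of them, $p'$, satisfies $i-1\le j(p')\le i+2$, and also $|p'-p|\le3\cdot2^{-i}$. Each $p'\in X$ accounts in this way for $O(1)$ indices. Hence $\#\mathcal V\lesssim N$.

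Let $e(v)\ne0$ and $j=j_v$, and pick $p\in X\cap Q_v$. Let $i_-\le j<i_+\le\infty$ be the nearest critical levels for $p$. Fix $L$ with $2^L\ge4\sqrt d$. If $j-i_-\le L$, then (15) on level $i_-$ bounds $e(v)$ by $O(1)$ terms $e(u)$, $u\in\mathcal V$.

Otherwise $Q_v\subset B(p,2^{-i_-})$, and all points of $X$ in this ball lie within $2^{1-i_+}$ of $p$. Take a cutoff $\phi$ supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$. Put $\phi_-=\phi(2^{i_-}(\cdot-p))$ and $\phi_+=\phi(2^{i_+-2}(\cdot-p))$. Let $\varphi$ be a test function for $e(v)$, and let $q$ be its Taylor polynomial of degree $k$ at $p$. Then

$$\varphi=q\phi_-+(\varphi-q)\phi_+\quad\text{on }X,$$

where the last term is omitted if $i_+=\infty$. For $|\alpha|\le m$,

$$|\partial^\alpha(q\phi_-)|\lesssim2^{(j-i_-)k}2^{i_-|\alpha|},\qquad|\partial^\alpha((\varphi-q)\phi_+)|\lesssim2^{-(i_+-j)(k+1)}2^{i_+|\alpha|}.$$

Now (15) on the levels $i_\pm$ bounds $e(v)$ by $O(1)$ terms $2^{-|j-j_u|/2}e(u)$, $u\in\mathcal V$.

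Put $v$ into $C(u)$ for each $u$ that was used. Fix $u$ and a level $j$. If $j\le j_u+L$, every such $z_v$ is within $O(2^{-j})$ of $z_u$. If $j>j_u+L$, the chosen points $p$ are within $O(2^{-j_u})$ of $z_u$, and any two of them are at most $2^{-j}$ or at least $2^{-j_u}$ apart. In both cases there are $O(1)$ such $v$. ∎

**Proof of Theorem 1.** By (4) and Hölder's inequality, it is enough to treat $\tau\le1$. The function $\eta_lR_l(\chi g)$ is supported in a fixed compact subset of $\mathcal O$. By a finite partition of unity, it suffices to estimate

$$\beta_\lambda=2^{j_\lambda\gamma}\langle\theta_0R(\chi g),\psi_\lambda\rangle,$$

where a cutoff $\theta$ from Lemma 2(ii) equals 1 near $\operatorname{supp}\theta_0$. By (12), $\|\beta\|_{\ell_2}\lesssim1$. By Lemma 2(i), $\theta_0R(\chi g)$ is $\mathcal P\nu$ plus a negligible function, where $\nu=\theta\mu$.

The transpose $\mathcal P^t$ also has a symbol in $S_{1,0}^{-k-d}$. Integration by parts in $\xi$ gives, for $j=j_\lambda$ and every $M$,

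$$|\partial^\alpha\mathcal P^t\psi_\lambda(z)|\lesssim2^{j(d/2-k-d+|\alpha|)}\langle2^j(z-z_\lambda)\rangle^{-M}.$$

Note that $\gamma+d/2-k-d=-k-1/2$. Therefore (15) and (17) yield

$$|\beta_\lambda|\lesssim N^{A_0}w_0(\lambda)+\sum_{u\in\mathcal V}W(u)^A\,\tilde e(u)\,w_u(\lambda),\tag{18}$$

where $w_0(\lambda)=2^{-j_\lambda M}\langle z_\lambda\rangle^{-M}$ and

$$w_u(\lambda)=2^{-|j_\lambda-j_u|/2}\sum_{v\in C(u),\ j_v=j_\lambda}\langle2^{j_\lambda}(z_v-z_\lambda)\rangle^{-M}.$$

Let $\varepsilon=\frac12\min\{\tau,1/A,1/A_0\}$ and $M>d/\varepsilon$. Then $\sum_\lambda w_0(\lambda)^\varepsilon\lesssim1$ and $\sum_\lambda w_u(\lambda)^\varepsilon\lesssim1$, uniformly in $u$.

Let $\Lambda$ be the set of $\lambda$ for which $w_0(\lambda)\ge N^{-2A_0}$, or $w_u(\lambda)\ge W(u)^{-2A}$ for some $u\in\mathcal V$. By Chebyshev's inequality and (c),

$$\#\Lambda\lesssim N+\sum_{u\in\mathcal V}W(u)\lesssim N.$$

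Hölder's inequality thus gives $\sum_{\lambda\in\Lambda}|\beta_\lambda|^\tau\lesssim N^{1-\tau/2}$.

Outside $\Lambda$, (18) implies $|\beta_\lambda|\lesssim w_0(\lambda)^{1/2}+\sum_u\tilde e(u)w_u(\lambda)^{1/2}$. By Lemma 3,

$$\sum_{\lambda\notin\Lambda}|\beta_\lambda|^\tau\lesssim1+\sum_{u\in\mathcal V}\tilde e(u)^\tau\lesssim N^{1-\tau/2}.$$

Since $1-\tau/2=r\tau$, this proves (6). ∎

**Proof of Theorem 2.** It suffices to treat one chart. Fix $r'\in(r,k+1)$. Choose $\varepsilon\in(0,1)$ and an integer $M\ge d$ such that

$$k+1-\varepsilon/2\ge r'\big(1+(d-1)(k+1)/M\big).\tag{19}$$

The function $F=\sum\beta_\lambda2^{-j_\lambda\gamma}\psi_\lambda$ lies in $B^{dr+\gamma}_{\tau\tau}$. Since $dr+\gamma>d(1/\tau-1)_+$, it also lies in the homogeneous space. Let $q(\xi)$ be real, even, smooth off the origin, homogeneous of degree $d-1$, and equal to $(2\pi)^{1-d}|\omega|^{d-1}$ on $\mathcal C$. Then $S\beta=R^*G$ on $\Omega$, where $G=q(D)F\in\dot B^{dr-\gamma}_{\tau\tau}\cap\dot H^{-\gamma}$.

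Expand $G$ in a homogeneous tensor-product Daubechies basis of sufficiently high order. Treating the $2^d-1$ generators separately, we may assume that

$$G=\sum_{j\in\mathbb Z,\ i\in\mathbb Z^d}c_{ji}\,2^{j(d/2+\gamma)}\Psi(2^jz-i),\qquad\Psi(a,b)=u(a)v(b),\qquad\|c\|_{\ell_\tau}\lesssim\|\beta\|_{\ell_\tau}.$$

For a finite measure $\Theta$, write $G[c,\Theta]$ for the same sum with $\Theta$ in place of $\Psi$. Apply (11), the Cauchy–Schwarz inequality in $j$ with weights $|2^{-j}\omega|^\varepsilon+|2^{-j}\omega|^{-\varepsilon}$, and Parseval's identity in $i$. This gives

$$\|R^*G[c,\Theta]\|_{L_2(\Omega)}\lesssim[\Theta]\,\|c\|_{\ell_2},\tag{20}$$

where

$$[\Theta]^2=\operatorname*{ess\,sup}_{\xi'}\sum_{\xi\in\mathcal C\cap(\xi'+2\pi\mathbb Z^d)}|\omega|^{1-d}\big(|\omega|^\varepsilon+|\omega|^{-\varepsilon}\big)|\hat\Theta(\xi)|^2.$$

At height $\omega$ the cone contains $O(\langle\omega\rangle^{d-1})$ of these lattice points. So, if $|\hat\Theta|\le V(\omega)$ on $\mathcal C$, then

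$$[\Theta]^2\lesssim\operatorname*{ess\,sup}_{\omega'}\sum_{\omega\in\omega'+2\pi\mathbb Z}\big(|\omega|^\varepsilon+|\omega|^{-d}\big)V(\omega)^2.\tag{21}$$

In particular $[\Psi]<\infty$, by the smoothness and the vanishing moments of $\Psi$.

We discretize $\Psi$ using few directions and many offsets. Let $n\ge1$ and $L=\lceil n^{(k+1)/M}\rceil$. On each cube of a grid of side $1/L$, replace $u(a)\,da$ by an interpolatory quadrature with $M^{d-1}$ nodes. The resulting measure $u_L$ has $O(L^{d-1})$ atoms and bounded total variation, and $|\hat u-\hat u_L|\lesssim(|\zeta|/L)^M$.

Let $v_n$ be a spline quasi-interpolant of $v$ of degree $k$, with simple knots in $\mathbb Z/n$ and support in a fixed interval. It satisfies $\|v-v_n\|_{H^s}\lesssim n^{s-k-1}$ for $s=0$ and $s=\varepsilon/2$. Add to $v_n$ a combination of $d$ consecutive B-splines with integer knots and coefficients $O(n^{-k-1})$, so that $v-v_n$ has $d$ vanishing moments.

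Apply (21) to $\Theta=\Psi-u_L\otimes v_n$, with $V=C(|\omega|/L)^M|\hat v|+C|\hat v-\hat v_n|$. The first summand contributes $O(L^{-2M})$. The second contributes $O(\|v-v_n\|^2_{H^{\varepsilon/2}})$, by the vanishing moments near $\omega=0$ and the fixed compact support. Thus

$$[\Psi-u_L\otimes v_n]\lesssim n^{-k-1+\varepsilon/2}.$$

The operator $R^*$ maps each dilate and translate of $u_L\otimes v_n$ to a network with $O(nL^{d-1})$ neurons. By (19), for each integer $h\ge0$ there is therefore a measure $\Psi_h$ which costs at most $2^h$ neurons and satisfies $[\Psi-\Psi_h]\lesssim2^{-hr'}$. For small $h$, including $h=0$, we take $\Psi_h=0$.

Normalize $\|c\|_{\ell_\tau}=1$. For $h\ge1$, let class $h$ consist of the coefficients with $2^h\le N|c_{ji}|^\tau<2^{h+1}$, and let class 0 consist of the rest. In class $h$ replace $\Psi$ by $\Psi_h$. This uses at most $N$ neurons in total. The coefficients of class $h$ have $\ell_2$ norm at most $(2^{h+1}/N)^r$. By (20), the error is

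$$\lesssim\sum_{h\ge0}2^{-hr'}(2^h/N)^r\lesssim N^{-r}.\qquad∎$$

**Proof of Theorem 3.** We follow the standard scheme of [DL–1993, Chapter 7], using Stechkin's inequality $\sigma_N(f)\le(N+1)^{-r}\|\beta(f)\|_{\ell_\tau}$.

First let $f\in L_2(\Omega)$ and $\chi\in C_c^\infty(\Omega)$ be arbitrary. Take $r'>\max\{r,1/2\}$, with corresponding exponent $\tau'$. Let $g_{-1}=0$ and $g_i\in\Sigma_{2^i}$ for $i\ge0$, and put $\epsilon_i=\|f-g_i\|_{L_2(\Omega)}$. Apply Theorem 1 to $g_i-g_{i-1}$ for $i\le n$, and (4) to $\chi(f-g_n)$. This gives

$$2^{n/2}\beta^*_{2^{n+1}}(\chi f)\le\sigma_{2^n}(\chi f)\lesssim2^{-nr'}\Big(\sum_{i=-1}^n(2^{ir'}\epsilon_i)^{\tau'}\Big)^{1/\tau'}.\tag{22}$$

Take the infimum over the $g_i$ and apply the discrete Hardy inequality. With $\chi=1$ on $K$, this proves $\gtrsim$ in (9) for every $r>0$.

For the converse take $r<r'<k+1$. Apply Theorem 2 to the $N$ largest coefficients of $f$, and (4) to the others:

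$$E_N(f)\lesssim N^{-r'}\Big(\sum_{i\le N}\beta_i^*(f)^{\tau'}\Big)^{1/\tau'}+\sigma_N(f).$$

The Hardy inequalities and (4) now give $\lesssim$ in (9). Statement (i) is the case $q=\infty$. Statement (ii) is the case $q=\tau$, in view of (5). ∎

**Proof of Corollary 1.** Part (i) follows from (22) and (8). Part (ii) holds because the right-hand side of (9) involves neither $k$ nor $\Omega$. For necessity in (iii), use (22) on a set $\Omega'\supset\operatorname{supp}\chi$. For sufficiency, apply Theorem 3 to $\chi f$ with $\chi=1$ on $\Omega'$. ∎

**Proof of Theorem 4.** *Lower bound.* We may assume $0\in\Omega$. Fix $\chi\in C_c^\infty(\Omega)$ equal to 1 near 0, a function $\varphi\in C_c^\infty(\mathbb R^d)$ with $\int\varphi\ne0$, and a large constant $L$. For large $j$ and $1\le n\le c2^j$, put

$$f(x)=2^{jd/2}\sum_{i=1}^n(\partial_1\varphi)(2^jx-Lie_1).$$

Then $\chi f=f$, $\|f\|_{L_2}\asymp n^{1/2}$ and $\|f\|_{B^s_{pq}}\lesssim2^{j(s-d\delta)}n^{1/p}$. Moreover,

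$$F:=\eta_1R_1f=2^{j(1-d/2)}\eta_1(a)\sum_{i=1}^n(\partial_bR_1\varphi)(a,2^jb-Li).$$

The summands have disjoint supports, as do their primitives in $b$. Hence $\|F\|_{L_2}\asymp2^{-j\gamma}n^{1/2}$ and $\|F\|_{H^{-1}}\lesssim2^{-j}\|F\|_{L_2}$. By interpolation, $\sum_\lambda|\beta_{1\lambda}(f)|^2\asymp\|F\|^2_{H^\gamma}\gtrsim n$.

Estimating directly, or after one integration by parts in $b$, we also get

$$|\beta_{1\lambda}(f)|\lesssim2^{-j_\lambda/2}2^{j(1-d/2)}\min\{1,2^{j_\lambda-j}\}\le2^{-j\gamma}.$$

Therefore $\sigma_{N'}(f)\gtrsim\|f\|_{L_2}$ for some $N'\asymp n2^{j(d-1)}$.

In computing $E_N(f)$ it suffices to consider $g\in\Sigma_N$ with $\|g\|_{L_2(\Omega)}\le2\|f\|_{L_2}$. For these, (4) and Theorem 1 with $r=1$ give

$$\sigma_{N'}(f)\lesssim\|f-g\|_{L_2(\Omega)}+(N/N')\|f\|_{L_2}.$$

So $E_N(f)\gtrsim\|f\|_{L_2}$ whenever $N\le c'n2^{j(d-1)}$. After normalization in $B^s_{pq}$, this error is $\gtrsim2^{-j(s-d\delta)}n^{-\delta}$. The choices $n=1$ and $n\asymp2^j$ are Examples 1 and 2, and they give the two exponents in (10).

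*Upper bound.* Fix $r>s$ so large that $\tau\le\min\{p,1\}$. Expand $f\in U^s_{pq}$ in sufficiently smooth Daubechies wavelets, and discard those whose support misses $\Omega$. We may then assume $f=\sum_{j\ge0}f_j$, with supports in a fixed ball. The $L_2$-normalized coefficients of the level $f_j$ have $\ell_p$ norm $\lesssim a_j:=2^{-j(s-d\delta)}$.

For one wavelet $\psi$ of level $j$, and for any combination $\phi$ of such wavelets, we claim that

$$\|\beta(\psi)\|_{\ell_\tau}\lesssim2^{j(d-1)r},\qquad\|\beta(\phi)\|_{\ell_\tau}\lesssim2^{jdr}\|\phi\|_{L_2}.\tag{23}$$

The function $\eta_lR_l\psi$ is supported in a slab of measure $O(2^{-j})$, and its derivatives of order $i$ are $O(2^{j(1-d/2+i)})$. The first bound follows from (5) and the description of Besov norms by moduli of smoothness. For $F=\eta_lR_l\phi$, compactness of the support gives

$$\|F\|_{B^{dr+\gamma}_{\tau\tau}}\lesssim\|F\|_{B^{dr+\gamma}_{2\tau}}\lesssim\|F\|_{H^\gamma}^{1/2}\|F\|_{H^{\gamma+2dr}}^{1/2},$$

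and the second bound follows from (12).

Split $f_j$ into its $n$ largest wavelet terms $f_j'$ and the rest $f_j''$. By (23), Hölder's inequality and Stechkin's inequality,

$$\|\beta(f_j')\|_{\ell_\tau}\lesssim2^{j(d-1)r}n^{r-\delta}a_j,\qquad\|f_j''\|_{L_2}\lesssim n^{-\delta}a_j.$$

It follows that, for every real $N>0$,

$$\sigma_{\lfloor N\rfloor}(f_j)\lesssim D(j,N):=a_j\begin{cases}2^{-j\delta}(2^{jd}/N)^r,&N\ge2^{jd},\\(2^{j(d-1)}/N)^\delta,&2^{j(d-1)}\le N\le2^{jd},\\1,&N\le2^{j(d-1)}.\end{cases}$$

In the first case we took $n=2^j$ and applied (23) to $f_j''$. In the second we took $n=\lfloor N2^{-j(d-1)}\rfloor$. The third case follows from (4).

As a function of $j$, $\log_2D(j,N)$ is continuous and piecewise linear. Its first slope is positive, its last slope is negative, and its middle slope is $(2d-1)\delta-s\ne0$. Hence $D(j,N)\le N^{-\alpha}2^{-c|j-j_0|}$, where $j_0$ is one of the two break points.

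Also $D(j,N/t)\le t^rD(j,N)$ for $t\ge1$. Allot $\lfloor N2^{-c|j-j_0|/(2r)}\rfloor$ coefficients to $f_j$ and sum over $j$. This gives $\sigma_{CN}(f)\lesssim N^{-\alpha}$, and so $\beta_N^*(f)\lesssim N^{-\alpha-1/2}$. Theorem 3, applied on a larger ball, completes the proof. ∎

## 6 Concluding remarks

Theorem 1 and Corollary 1(i) extend to every piecewise polynomial activation with finitely many pieces. Indeed, for large $k$, such a neuron is an $L_2(\Omega)$-limit of networks (1) with a bounded number of neurons. We also note that the networks in Theorem 2 are built from the coefficients by explicit rules. Thus even a ReLU network with the optimal rate can be obtained without iterative optimization.

The results have three limitations. First, for targets without compact support the characterization is an interior one, and we have not described the behaviour at $\partial\Omega$. Second, the error is measured in $L_2$, which is essential for (11) and (13). Third, the proof of Theorem 1 uses the piecewise polynomial structure, so it does not apply to the logistic sigmoid. In Theorem 4 we have also not determined the exact order at the transition point $s=(2d-1)\delta$, where a logarithmic factor may appear.

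## References

[B–1993] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39 (1993), 930–945.

[C–1999] E. J. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6 (1999), 197–218.

[D–2000] D. L. Donoho. Orthonormal ridgelets and linear singularities. *SIAM J. Math. Anal.* 31 (2000), 1062–1099.

[DHP–2021] R. DeVore, B. Hanin, G. Petrova. Neural network approximation. *Acta Numerica* 30 (2021), 327–444.

[DJP–1992] R. DeVore, B. Jawerth, V. Popov. Compression of wavelet decompositions. *Amer. J. Math.* 114 (1992), 737–785.

[DL–1993] R. DeVore, G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[DT–2022] L. T. Dechevsky, K. M. Tangrand. Wavelet neural networks versus wavelet-based neural networks. arXiv:2211.00396.

[FJW–1991] M. Frazier, B. Jawerth, G. Weiss. *Littlewood–Paley Theory and the Study of Function Spaces*. Amer. Math. Soc., 1991.

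[GKNV–2022] R. Gribonval, G. Kutyniok, M. Nielsen, F. Voigtlaender. Approximation spaces of deep neural networks. *Constr. Approx.* 55 (2022), 259–367.

[H–1985] L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

[LMX–2026a] X. Liu, T. Mao, J. Xu. Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687.

[LMX–2026b] Y. Liu, T. Mao, J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.

[MC–1997] Y. Meyer, R. Coifman. *Wavelets: Calderón–Zygmund and Multilinear Operators*. Cambridge University Press, 1997.

[MSX–2024] T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

[OWSS–2020] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

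[P–1988] P. P. Petrushev. Direct and converse theorems for spline and rational approximation and Besov spaces. In *Function Spaces and Applications*, Lecture Notes in Math. 1302, Springer, 1988, 363–377.

[P–1998] P. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30 (1998), 155–189.

[PN–2021] R. Parhi, R. D. Nowak. Banach space representer theorems for neural networks and ridge splines. *J. Mach. Learn. Res.* 22 (2021).

[Q–1993] E. T. Quinto. Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.* 24 (1993), 1215–1225.

[SX–2024] J. W. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24 (2024), 481–537.

[ZB–1992] Q. Zhang, A. Benveniste. Wavelet networks. *IEEE Trans. Neural Networks* 3 (1992), 889–898.
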